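\documentclass[a4paper, conference]{IEEEtran}

\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Convergence Proof for the Iterative Algorithm for the Correct Decoding Exponent in~Lossy~Source~Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Jitsumatsu and Oohama gave an iterative algorithm for Csisz\'ar and K\"orner's exponent of correct decoding probability at rates below the rate distortion function. In this paper, we derive its convergence theorem by making two substitutions in one identity, the averaged logarithm of the updating rule. For finite alphabets, all slope parameters $0\leq\lambda\leq1$ and $\mu\geq0$, and every strictly positive initial distribution, we prove that the joint distributions themselves converge to a minimizer, even when the minimizer is not unique. The proof uses no alternating minimization, no derivative, and no monotonicity of the objective values. A third substitution gives that monotonicity and an error bound of order $1/T$ after $T$ iterations.
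\end{abstract}

\section{Introduction}
Iterative computation of the channel capacity and the rate distortion function goes back to Arimoto~\cite{Arimoto} and Blahut~\cite{Blahut}. Arimoto analyzed his algorithm by following the divergence between an optimal distribution and the current one. Csisz\'ar~\cite{Csiszar} proved convergence of the distributions in Blahut's rate distortion algorithm. Csisz\'ar and Tusn\'ady~\cite{CT} later placed these results in a general theory of alternating minimization.

For lossy source coding below the rate distortion function, the optimal exponent of correct decoding probability is due to Csisz\'ar and K\"orner~\cite{CK}. Jitsumatsu and Oohama~\cite{JO} proposed to compute it by updating a joint distribution. Their main theorem~\cite[Section IV]{JO} states that this distribution converges to an optimal one. They introduce a surrogate function of two distributions, minimize it in each argument, deduce a monotone chain of values, and then obtain a telescoping bound by a separate calculation. The written proof ends with convergence of the values. They subsequently embedded the algorithm in a family of surrogate-based algorithms~\cite{JO2}. For the corresponding family in channel coding, Tridenski, Somekh-Baruch, and Zamir~\cite{TSZ} had proved convergence of the values by differentiating the surrogate along line segments.

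Two general methods are also relevant. Ramakrishnan et al.~\cite{RISB} gave an abstract form of the surrogate argument. He, Saunderson, and Fawzi~\cite{HSF} identified algorithms of that form with mirror descent. This leads to the theory of Bauschke, Bolte, and Teboulle~\cite{BBT}, which also treats convergence of the iterates. That route requires the gradient of the objective, its convexity and relative smoothness, and the description of the update as a proximal minimization.

In this paper, we prove the theorem of~\cite{JO}, including convergence of the distributions, directly from the updating rule. As in~\cite{JO}, the alphabets are finite and the initial distribution is strictly positive. We average the logarithm of the rule with respect to a test distribution, and choose as test distribution first the next iterate and then a minimizer. We never have to show that the update minimizes anything, that the objective values decrease, or that they converge at a particular rate. The only facts used about divergence are its non-negativity, the chain rule, and Pinsker's inequality.

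The ingredients have clear precedents. Our identity can also be obtained by equating two expressions for the surrogate in the proofs of~\cite[Lemmas 3 and 4]{JO}. The identity and the accompanying bound correspond to the three- and four-point properties of~\cite{CT}, and to Byrne's condition for sequential unconstrained minimization~\cite{Byrne}. Using a cluster point as the reference distribution is a classical device; see~\cite{Csiszar,CT}. Our contribution is the reduction of the proof to this one calculation, and we do not claim a new general convergence principle.

\section{The Exponent Function below the Rate Distortion Function}
This section fixes the notation and states the minimization problem. Logarithms are natural. Let $\mathcal{X}$ and $\mathcal{Y}$ be finite source and reproduction alphabets, $P$ a distribution on $\mathcal{X}$, and $d:\mathcal{X}\times\mathcal{Y}\to[0,\infty)$ a distortion measure. The marginal and conditional distributions of a joint distribution $r$ are written $r_X$, $r_Y$, $r_{Y|X}$, and $r_{X|Y}$. For $0\leq\lambda\leq1$ and $\mu\geq0$, put
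\begin{align*}
J(r)&:=\lambda I(r_X,r_{Y|X})+D(r_X\|P)+\mu{\rm E}_r[d(X,Y)],\\
\Omega&=\Omega^{(\mu,\lambda)}(P):=\min_r J(r).
\end{align*}
We call $r$ {\it optimal} if $J(r)=\Omega$.

Let $\mathcal{Q}$ be the compact set of joint distributions that vanish outside
\[
\mathcal{S}:=\{(x,y):P(x)>0\}.
\]
Outside $\mathcal{Q}$, the function $J$ is infinite. On $\mathcal{Q}$ it is a linear combination of entropies plus a linear function, and so is continuous. Hence optimal distributions exist and belong to $\mathcal{Q}$.

The meaning of $\Omega$ in source coding is as follows. Suppose that $\min_y d(x,y)=0$ for each $x$. At distortion level $\Delta\geq0$ and a rate $R\geq0$ below the rate distortion function $R(\Delta|P)$, the optimal exponent of correct decoding probability is~\cite{CK}
\[
G(R,\Delta|P)=\min_{r_X}\{|R(\Delta|r_X)-R|^++D(r_X\|P)\},
\]
where $|u|^+=\max\{u,0\}$. It has the parametric form~\cite{JO}
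\begin{align}
G(R,\Delta|P)=\sup_{\substack{0\leq\lambda\leq1\\ \mu\geq0}}
\{\Omega^{(\mu,\lambda)}(P)-\lambda R-\mu\Delta\}.
\label{eq:parametric}
\end{align}
These two formulas explain why one computes $\Omega$. Neither is used in the proofs below.

\section{The Updating Rule and an Identity}
In this section, we recall the algorithm of~\cite{JO} and carry out the one calculation that we need.

\medskip
\noindent\underline{Algorithm of Jitsumatsu and Oohama}
\begin{itemize}
\item[1)] Start from any strictly positive joint distribution $q^{[1]}$.
\item[2)] For $t\geq1$, set $q^{[t+1]}=0$ outside $\mathcal{S}$, and on $\mathcal{S}$ set
\begin{align}
&q^{[t+1]}(x,y)\notag\\
&=\frac{P(x){\rm e}^{-\mu d(x,y)}}{\Lambda_t}\,
q^{[t]}_{Y|X}(y|x)^{1-\lambda}\,q^{[t]}_Y(y)^{\lambda},
\label{eq:update}
\end{align}
where $\Lambda_t$ makes the total mass one.
\end{itemize}

\medskip
In~\cite{JO}, the factor $q_{Y|X}^{1-\lambda}q_Y^{\lambda}$ is written in the equivalent form $q/(q_X^{1-\lambda}q_{X|Y}^{\lambda})$. By induction, every $q^{[t]}$ is positive on $\mathcal{S}$, and $q^{[t]}\in\mathcal{Q}$ for $t\geq2$. Thus all divergences below are finite. For $r\in\mathcal{Q}$, define
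\begin{align*}
a_t&:=-\log\Lambda_t,\\
K_t(r)&:=(1-\lambda)D(r_{Y|X}\|q^{[t]}_{Y|X}|r_X)
+\lambda D(r_Y\|q^{[t]}_Y).
\end{align*}
These quantities are related as follows.

\begin{lemma}\label{lm:identity}
For every $r\in\mathcal{Q}$ and $t\geq1$,
\begin{gather}
D(r\|q^{[t+1]})=J(r)-a_t+K_t(r),\label{eq:identity}\\
0\leq K_t(r)\leq D(r\|q^{[t]}).\label{eq:bound}
\end{gather}
\end{lemma}

{\it Proof:} Write $q=q^{[t]}$. Wherever $r(x,y)>0$, Eq.~(\ref{eq:update}) gives
\begin{align*}
&\log\frac{r(x,y)}{q^{[t+1]}(x,y)}\\
&=\lambda\log\frac{r_{Y|X}(y|x)}{r_Y(y)}
+\log\frac{r_X(x)}{P(x)}+\mu d(x,y)-a_t\\
&\quad+(1-\lambda)\log\frac{r_{Y|X}(y|x)}{q_{Y|X}(y|x)}
+\lambda\log\frac{r_Y(y)}{q_Y(y)}.
\end{align*}
Averaging with respect to $r$ yields (\ref{eq:identity}). By the chain rule,
\begin{align*}
D(r\|q)&=D(r_X\|q_X)+D(r_{Y|X}\|q_{Y|X}|r_X)\\
&=D(r_Y\|q_Y)+D(r_{X|Y}\|q_{X|Y}|r_Y).
\end{align*}
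Hence $K_t(r)$ is a convex combination of two numbers in $[0,D(r\|q)]$, which proves (\ref{eq:bound}).
\hfill\IEEEQED

\section{Convergence to an Optimal Distribution}
We now state and prove the convergence theorem of~\cite{JO}.

\begin{theorem}\label{th:main}
For any $0\leq\lambda\leq1$, $\mu\geq0$, and strictly positive $q^{[1]}$, the sequence $q^{[t]}$ converges to an optimal distribution $q^*$. Moreover, $D(q^*\|q^{[t]})$ tends monotonically to zero, and both $a_t$ and $J(q^{[t]})$ tend to $\Omega$.
\end{theorem}

{\it Proof:} Substituting $r=q^{[t+1]}$ in (\ref{eq:identity}) and using $K_t\geq0$, we obtain
\begin{align}
\Omega\leq J(q^{[t+1]})\leq a_t.\label{eq:first}
\end{align}
Substituting any optimal $r$, we obtain
\begin{align}
0\stackrel{\rm (a)}{\leq}a_t-\Omega
\stackrel{\rm (b)}{\leq}D(r\|q^{[t]})-D(r\|q^{[t+1]}).
\label{eq:second}
\end{align}
Here (a) is contained in (\ref{eq:first}), and (b) is (\ref{eq:identity}) with the upper bound in (\ref{eq:bound}).

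By (\ref{eq:second}), the non-negative sequence $D(r\|q^{[t]})$ is nonincreasing, so its successive differences tend to zero. Hence $a_t\to\Omega$, and $J(q^{[t]})\to\Omega$ by (\ref{eq:first}).

Choose a subsequence of $q^{[t]}$ that converges to some $q^*\in\mathcal{Q}$. Continuity of $J$ makes $q^*$ optimal, so $D(q^*\|q^{[t]})$ is nonincreasing by (\ref{eq:second}). This divergence tends to zero, term by term, along the subsequence. It therefore tends to zero along the whole sequence. Pinsker's inequality $\|q^*-q^{[t]}\|_1^2\leq2D(q^*\|q^{[t]})$ now gives $q^{[t]}\to q^*$.
\hfill\IEEEQED

\medskip
The limit may depend on $q^{[1]}$. For example, let $\mu=0$ and let $P$ be strictly positive. For each strictly positive distribution $Q$ on $\mathcal{Y}$, the product $P(x)Q(y)$ is optimal and is fixed by (\ref{eq:update}). The theorem of~\cite{JO} must therefore be read as convergence to one of the optimal distributions, as is also noted in~\cite{JO2}.

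\section{Accuracy of the Computation}
The analysis in~\cite{JO} also gives monotonicity of the values and the bound $a_T-\Omega\leq D(q^*\|q^{[1]})/T$. Theorem~\ref{th:main} needed neither, but a third substitution in (\ref{eq:identity}) recovers both.

\begin{proposition}\label{pr:rate}
Under the assumptions of Theorem~\ref{th:main},
\begin{align}
J(q^{[1]})\geq a_1\geq J(q^{[2]})\geq a_2\geq\cdots\geq\Omega.
\label{eq:chain}
\end{align}
For every optimal $r$ and $T\geq1$,
\begin{align}
a_T-\Omega\leq\frac{K_1(r)}{T}\leq\frac{D(r\|q^{[1]})}{T}.
\label{eq:rate}
\end{align}
If $q^{[1]}$ is uniform, then $a_T-\Omega\leq(\log|\mathcal{Y}|)/T$.
\end{proposition}

{\it Proof:} If $q^{[t]}\in\mathcal{Q}$, substitute $r=q^{[t]}$ in (\ref{eq:identity}). Since $K_t(q^{[t]})=0$, this gives $a_t\leq J(q^{[t]})$. Otherwise $J(q^{[t]})=\infty$ and the same inequality holds. Together with (\ref{eq:first}), it proves (\ref{eq:chain}). For optimal $r$,
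\begin{align*}
T(a_T-\Omega)
&\stackrel{\rm (a)}{\leq}\sum_{t=1}^T(a_t-\Omega)\\
&\stackrel{\rm (b)}{=}\sum_{t=1}^T\{K_t(r)-D(r\|q^{[t+1]})\}\\
&\stackrel{\rm (c)}{\leq}\sum_{t=1}^T\{K_t(r)-K_{t+1}(r)\}
\leq K_1(r).
\end{align*}
Steps (a), (b), and (c) use (\ref{eq:chain}), (\ref{eq:identity}), and (\ref{eq:bound}), respectively. With (\ref{eq:bound}) at $t=1$, this proves (\ref{eq:rate}). When $q^{[1]}$ is uniform, each of the two divergences in $K_1(r)$ equals $\log|\mathcal{Y}|$ minus an entropy, so $K_1(r)\leq\log|\mathcal{Y}|$.
\hfill\IEEEQED

\medskip
The last bound does not depend on $\lambda$ or $\mu$. With a uniform initial distribution, replacing $\Omega^{(\mu,\lambda)}(P)$ by $a_T$ in (\ref{eq:parametric}) therefore overestimates $G(R,\Delta|P)$ by at most $(\log|\mathcal{Y}|)/T$.

\section{Conclusion}
For finite alphabets and a strictly positive initial distribution, the convergence theorem of Jitsumatsu and Oohama follows from the identity (\ref{eq:identity}), the chain rule bound (\ref{eq:bound}), and compactness. Substituting the next iterate and a minimizer proves convergence of both the values and the distributions. Substituting the current iterate adds monotonicity and the error bound.

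\end{document}
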